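# Rates of convergence for generator recovery with GANs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Vanilla generative adversarial networks (GANs) estimate the density of $g^*(Y)$ at a nearly optimal rate when $Y$ has a known $\beta$-Hölder density and $g^*$ is a $(1+\beta)$-Hölder diffeomorphism. We ask whether the same assumptions allow one to recover the map $g^*$ itself. In dimension $d\ge2$, the answer depends on whether $\beta$ is an integer. If it is not, no admissible latent density identifies the generator. If it is, a generic one does. For integer $\beta$, we construct a nearly uniform latent density under which a vanilla GAN recovers $g^*$ in the supremum norm at the rate $(\log^2 n/n)^{(\beta+1)/(2\beta(\beta+1)+d)}$, up to a power of $\log\log n$. Apart from that power, no estimator achieves a better rate under any admissible latent density.

**Keywords and phrases:** generative model, identifiability, minimax rate, Jacobian equation, Ornstein's non-inequality.

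## 1. Introduction

A GAN [Goodfellow et al., 2014] trains a map $g$ to turn latent noise into samples that a discriminator cannot tell from the data. Statistical guarantees for GANs concern the distribution of these samples [Biau et al., 2020, Belomestny et al., 2021, Stéphanovitch et al., 2024]. However, the output of training is a map, and its inverse is often used to assign latent codes to observations. For this purpose one needs to know whether the map converges.

The usual answer is negative, because $g$ can be composed with any transformation that preserves the latent law [Hyvärinen and Pajunen, 1999, Xi and Bloem-Reddy, 2023]. This argument needs such transformations to exist within the smoothness class of the generators. We show that they may fail to exist in the model of Belomestny et al. [2021], and we determine how accurately the generator can then be estimated.

**Model** Let $d\ge2$ and $\mathsf Y=[0,1]^d$. Let $Y_1,\dots,Y_m$ be i.i.d. latent variables with a known density $\phi$ on $\mathsf Y$. For a diffeomorphism $U$ of $\mathsf Y$ and a function $q$, put
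$$q^U=(q\circ U)\,|\det\nabla U|,\qquad\text{so that}\qquad (q^U)^V=q^{U\circ V}.$$
The density of $g(Y_1)$ is $p_g=\phi^{g^{-1}}$. We observe an i.i.d. sample $X_1,\dots,X_n$ from $p^*=p_{g^*}$, independent of the latent variables. Given classes $\mathcal G_n$ and $\mathcal D_n$, the vanilla GAN estimate is
$$\hat g\in\operatorname*{argmin}_{g\in\mathcal G_n}\max_{D\in\mathcal D_n}L_n(g,D),\qquad L_n(g,D)=\frac1{2n}\sum_{i=1}^n\log D(X_i)+\frac1{2m}\sum_{i=1}^m\log\big(1-D(g(Y_i))\big).\tag{1}$$
Assuming $\phi\in\mathcal H^\beta$ and $g^*\in\mathcal H^{1+\beta}$, Belomestny et al. [2021] bound the Jensen–Shannon divergence $\mathrm{JS}(p_{\hat g},p^*)$ by a multiple of $(\log n/n)^{2\beta/(2\beta+d)}$. We keep their smoothness assumptions and study $\|\hat g-g^*\|_\infty$.

**Contributions** Put
$$\nu=2\beta+\frac d{1+\beta}.$$

- Some positive $\phi\in\mathcal H^\beta$ identifies the generator among all $\mathcal H^{1+\beta}$ diffeomorphisms if and only if $\beta$ is an integer. In that case a generic $\phi$ does (Theorem 1).
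- For integer $\beta$, we construct $\phi$ arbitrarily close to the uniform density, and a GAN, such that
$$\|\hat g-g^*\|_\infty\lesssim\left(\frac{\log^2n\,(\log\log n)^b}{n}\right)^{1/\nu},\qquad b=b(\beta,d).\tag{2}$$
The same GAN retains the above rate in JS divergence (Theorem 2).
- For every admissible $\phi$ and every estimator, the worst-case error is at least of the order (2), with $b=1$, for infinitely many $n$ (Theorem 3).

For example, a suitable Lipschitz density on the square lets one estimate any $C^{1,1}$ generator at the rate $n^{-1/3}$, up to logarithms. For $\beta=0.99$ or $\beta=1.01$, no latent density even identifies the generator.

**Notations** For $s>0$, let $r$ be the largest integer strictly below $s$. The norm of $\mathcal H^s$ is the maximum of the $C^r$ norm and the $(s-r)$-Hölder constants of the derivatives of order $r$, all taken componentwise. For an integer $k\geq 1$ we have $\mathcal H^k=W^{k,\infty}$ with equivalent norms, and we set $|f|_k=\max_{|\alpha|=k}\|\partial^\alpha f\|_\infty$. We write $\Omega=(-1/2,1/2)^d$. Cubes have sides parallel to the axes, and $z_B$ is the centre of a cube $B$. Unless stated otherwise, constants $C$ and those hidden in $\lesssim$ and $O(\cdot)$ depend only on $d$, $\beta$, $\phi$ and the parameters $H,\Lambda$ below.

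## 2. Assumptions

For $H,\Lambda>1$, let $\mathcal G(H,\Lambda)$ consist of all bijections $g:\mathsf Y\to\mathsf Y$ with
$$\|g\|_{\mathcal H^{1+\beta}}\le H,\qquad \Lambda^{-2}I\preceq\nabla g^\top\nabla g\preceq\Lambda^2I .$$
The union of these classes is denoted by $\mathcal G_\infty$.

**Assumption A$\phi$.** The density $\phi$ belongs to $\mathcal H^\beta(\mathsf Y)$ and is strictly positive on $\mathsf Y$.

**Assumption A$g^*$.** The generator $g^*$ belongs to $\mathcal G(H,\Lambda)$.

We call $\phi$ *rigid* if the identity is the only $U\in\mathcal G_\infty$ with $\phi^U=\phi$. Since $p_g=p_{g'}$ is equivalent to $\phi^{g^{-1}\circ g'}=\phi$, rigidity means that $g\mapsto p_g$ is injective on $\mathcal G_\infty$. The minimax risk is
$$\mathcal R_n=\inf_{\tilde g}\sup_{g^*\in\mathcal G(H,\Lambda)}\mathbb E\|\tilde g-g^*\|_\infty ,$$
where the estimator $\tilde g$ may be randomized and may depend on $\phi$.

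**Remark 1.** We use the following standard facts. The set $\mathcal G_\infty$ is a group, and the parameters of a composition or an inverse are controlled by those of the factors. The class $\mathcal G(H,\Lambda)$ is compact in $C^1$. Its elements and their inverses are $\Lambda$-Lipschitz. On this class the densities $p_g$ are bounded in $\mathcal H^\beta$ and bounded away from zero, so $\mathrm{JS}(p_g,p_{g'})\asymp\|p_g-p_{g'}\|_2^2$ [Belomestny et al., 2021, Lemmas 3 and 10].

## 3. Main results

We start with identifiability.

**Theorem 1.** *Let $d\ge2$ and $\beta>0$.*

*(i) If $\beta$ is not an integer, no density satisfying A$\phi$ is rigid. For each such density, $\inf_n\mathcal R_n>0$ once $H$ and $\Lambda$ are large enough.*

*(ii) If $\beta$ is an integer, the rigid densities form a dense $G_\delta$ subset of the densities satisfying A$\phi$, in the topology of the $\mathcal H^\beta$ norm.*

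By compactness, if $\phi$ is rigid, every JS-consistent estimator with values in $\mathcal G(H,\Lambda)$ converges to $g^*$ in $C^1$ in probability.

The closest earlier statement is a remark of Avila [2010] that a generic continuous volume form on a $C^1$ surface has no nontrivial symmetry. It is a qualitative counterpart of (ii) at $\beta=0$. It rests on the existence of continuous densities that are not Jacobians of bi-Lipschitz maps [Burago and Kleiner, 1998, McMullen, 1998].

Statistical identifiability results work differently. Some restrict the form of the generator, for instance to triangular or optimal transport maps [Xi and Bloem-Reddy, 2023]. Others use latent singularities that no admissible Jacobian can have. Examples are jumps under smooth generators [Barin-Pacela et al., 2024] and kinks under analytic generators [Manring and Huang, 2026]. Under A$\phi$ there is no such gap in regularity, since $\phi$ and $\det\nabla g$ lie in the same space. Independence does not help either: the proof of (i) shows that a product density satisfying A$\phi$ is never rigid.

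Our main result turns rigidity into a polynomial rate.

**Theorem 2.** *Let $\beta$ be a positive integer. There is $b=b(\beta,d)$ with the following property. Every $\mathcal H^\beta$ neighbourhood of the uniform density contains a rigid density $\phi$, satisfying A$\phi$, for which both claims below hold for all $H,\Lambda>1$.*

*(i) If $g,g'\in\mathcal G(H,\Lambda)$ and $t=\|g-g'\|_\infty>0$ is small enough, then*
$$\mathrm{JS}(p_g,p_{g'})\gtrsim\psi^2(t):=\frac{t^\nu}{\log(1/t)\,(\log\log(1/t))^b}.\tag{3}$$

*(ii) For all large $n$ there are finite classes $\mathcal G_n\subset\mathcal G(H,\Lambda)$ and $\mathcal D_n$, the discriminators taking values in $[1/4,3/4]$, such that the following holds. Assume A$g^*$ and let $m\ge n^{1+d/(2\beta)}$. With probability at least $1-1/n$, every solution of (1) satisfies (2) and*
$$\mathrm{JS}(p_{\hat g},p^*)\lesssim(\log n/n)^{2\beta/(2\beta+d)}.$$

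Part (i) applies to any estimator with values in $\mathcal G(H,\Lambda)$. If it has the JS rate above, it recovers $g^*$ at the rate $n^{-2\beta/((2\beta+d)\nu)+o(1)}$. Part (ii) improves the exponent to $1/\nu$ by using localized discriminators. The next theorem shows that this exponent and the power of $\log n$ are optimal, and that some iterated logarithm is unavoidable.

**Theorem 3.** *Let $\beta$ be a positive integer, let $\phi$ be any density satisfying A$\phi$, and let $H,\Lambda>1$. Then $\mathcal R_n\gtrsim(\log n/n)^{1/\nu}$ for all large $n$. Moreover, for infinitely many $n$,*
$$\mathcal R_n\gtrsim\left(\frac{\log^2n\,\log\log n}{n}\right)^{1/\nu}.$$

When $g^*$ is known to be the gradient of a strongly convex function, the minimax exponent in $L_2$ is $(\beta+1)/(2\beta+d)$ [Hütter and Rigollet, 2021]. Ours is $(\beta+1)/(2\beta(\beta+1)+d)$, with no structural restriction on $g^*$. The ratio of the two tends to one as $d$ grows.

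Three limitations should be noted. The rate (2) is proved for a specially constructed density, and for a generic density we obtain only consistency. The classes in Theorem 2 are finite nets, in the spirit of Yatracos [1985], and the GAN uses more fake samples than real ones. Finally, we do not determine the best power of $\log\log n$.

## 4. Proofs of the main results

When $\beta$ is an integer, we denote it by $k$. The source of rigidity is the following failure of an endpoint estimate for the divergence equation.

**Proposition 1.** *For every integer $k\ge1$ and every $K>0$, there are $F,\zeta\in C_c^\infty(\Omega)$ such that $\|F\|_{C^k}\le1$, $\int F\zeta\ge K$, and*
$$\Big|\int\zeta\,\operatorname{div}v\Big|\le|v|_{k+1}\qquad\text{for all }v\in W^{k+1,\infty}(\Omega;\mathbb R^d).\tag{4}$$

For $k=0$, this phenomenon follows from the non-inequality of Ornstein [1962]; see McMullen [1998]. We know of no reference for $k\ge1$. We give a proof in Appendix A.1, using nested oscillations as in the laminate method of Conti et al. [2005].

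Given $\zeta$ and a cube $B\subset\mathsf Y$ of side $\rho$, write
$$\langle q\rangle_B=\rho^{-k}\int\zeta(x)\,q(z_B+\rho x)\,dx .$$
This functional is at least $K$ on $\rho^kF((\cdot-z_B)/\rho)$. By Lemma 1 in Appendix A.3, it is bounded independently of $K$ on $q^U$, provided that $\rho$ is small and $q$ is close enough to a polynomial on $U(B)$.

**Proof of Theorem 1.**

**Step 1: non-integer $\beta$.** We use the following theorem of Dacorogna and Moser [1990]. Let $O$ be a ball, let $\beta>0$ be a non-integer, and let $f\in\mathcal H^\beta(\bar O)$ be positive with average one. Then there is a diffeomorphism $T$ of $\bar O$ with $T,T^{-1}\in\mathcal H^{1+\beta}$ and $\det\nabla T=f$.

Take $\bar O$ in the interior of $\mathsf Y$ and $f$ proportional to $\phi$. Since $d\ge2$, there is a smooth volume-preserving diffeomorphism $S\ne\mathrm{id}$ of $O$ that equals the identity near $\partial O$. Extend $U=T^{-1}\circ S\circ T$ by the identity outside $O$. Then $U\in\mathcal G_\infty$, and on $O$ we have $f^U=1^{T\circ U}=(1^S)^T=f$. Hence $\phi^U=\phi$. The generators $U$ and $\mathrm{id}$ have the same density, so $\mathcal R_n\ge\|U-\mathrm{id}\|_\infty/2$ whenever $U\in\mathcal G(H,\Lambda)$.

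For a product density and any $\beta$, the same argument works on $\mathsf Y$, with $T$ formed from the marginal distribution functions.

**Step 2: integer $\beta$.** The densities satisfying A$\phi$ form a Baire space. Fix an integer $N\ge2$ and a closed cube $Q\subset\mathsf Y$ with rational vertices. Let $\mathcal K$ be the set of $U\in\mathcal G(N,N)$ with $\operatorname{dist}(U(Q),Q)\ge1/N$. Let $\mathcal Z$ be the set of densities preserved by some $U\in\mathcal K$. Since $\mathcal K$ is compact in $C^1$, the set $\mathcal Z$ is closed. The non-rigid densities are the union of these countably many sets, so it suffices to show that $\mathcal Z$ has empty interior.

Fix a density $\phi_0$ satisfying A$\phi$ and a small $\delta>0$. Take $F,\zeta$ from Proposition 1, divide $Q$ into cubes $B$ of side $\rho$, and put
$$u=\phi_0+\delta\rho^k\sum_BF\big((\cdot-z_B)/\rho\big).$$
Then $\|u-\phi_0\|_{\mathcal H^k}\le C\delta$, with $C$ independent of $K$ and $\rho$.

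By Rademacher's theorem, at almost every $y_0$ the function $\phi_0$ has a Taylor polynomial of degree $k$ with remainder $o(|y-y_0|^k)$. The coefficients are uniformly bounded. By Egorov's theorem, the remainder estimate is uniform on a set $E$ with $(1+N^d)|\mathsf Y\setminus E|<|Q|$. For each $U\in\mathcal K$ there is therefore a point $y_0\in Q$ with $y_0\in E$ and $U(y_0)\in E$.

Let $B$ be a cube of the partition containing $y_0$. Apply Lemma 1 to $\phi_0$, first with the identity map and then with $U$. For small $\rho$, uniformly in $U\in\mathcal K$, we get
$$\langle u\rangle_B\ge\delta K-C,\qquad\langle u^U\rangle_B=\langle\phi_0^U\rangle_B\le C,$$
where $C$ depends only on $\phi_0,N,k,d$. If $K>2C/\delta$, then $u^U\ne u$ for all $U\in\mathcal K$. Thus $u/\int u\notin\mathcal Z$, and $\delta$ was arbitrary. $\square$

**Proof of Theorem 2.** The latent density comes from the next proposition, proved in Appendix A.2.

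**Proposition 2.** *For a suitable $b=b(k,d)$, every $\mathcal H^k$ neighbourhood of the uniform density contains a positive rigid density $\phi$ with the following property. For all $H,\Lambda>1$ and all small enough $t>0$, there is a family $\mathcal F(t)$ of at most $t^{-C}$ functions, each with $\|f\|_2\le1$ and $\|f\|_\infty\le1/\psi(t)$, such that*
$$\max_{f\in\mathcal F(t)}\int f\,(p_{g'}-p_g)\ge\psi(t)\quad\text{whenever }g,g'\in\mathcal G(H,\Lambda),\ \|g-g'\|_\infty\ge t.\tag{5}$$

Claim (i) follows from (5), the Cauchy–Schwarz inequality and Remark 1. We turn to (ii).

**Step 1: the classes.** Put $\ell=\log n/n$. Let $t_n$ be $A$ times the right-hand side of (2), where $A\ge2$ is fixed in Step 3. Since $t_n\ge1/n$ and $\nu>2$, we have $\psi(t_n)\ge A\sqrt\ell$ for large $n$.

Partition $\mathsf Y$ into cubes of side $r_n\asymp\ell^{1/(2k+d)}$. On each cube take an orthonormal basis of the polynomials of degree less than $k$, extended by zero. Let $\mathcal E_n$ consist of these functions and their negatives. They are bounded by $Cr_n^{-d/2}=o(\ell^{-1/2})$. Define
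$$\mathcal F_n=\mathcal F(t_n)\cup\mathcal E_n,\qquad\mathcal D_n=\big\{(1+\sqrt\ell f)/2:\ f\in\mathcal F_n\big\}.$$
For large $n$ we have $\sqrt\ell\|f\|_\infty\le1/2$ on $\mathcal F_n$, and $|\mathcal F_n|\le n^C$ with $C$ independent of $A$.

Let $\mathcal G_n\subset\mathcal G(H,\Lambda)$ be a smallest set whose densities form an $n^{-1/2}$-net of $\{p_g:g\in\mathcal G(H,\Lambda)\}$ in $L_2$. A ball of $\mathcal H^k$ has $\varepsilon$-entropy $O(\varepsilon^{-d/k})$, so $\log|\mathcal G_n|\lesssim n^{d/(2k)}\le m/n$.

**Step 2: the objective.** The functions $\log(1\pm\sqrt\ell f)$ are bounded by one and have second moment $O(\ell)$ under every $p_g$. Also,
$$\frac{\log(n|\mathcal F_n|)}{n}+\frac{\log(n|\mathcal F_n||\mathcal G_n|)}{m}\lesssim\ell .$$
By Bernstein's inequality and a union bound, with probability at least $1-1/n$, all the empirical means in (1) are within $O(\ell)$ of their expectations. Since $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$, on this event
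$$2L_n(g,D)+2\log2=\sqrt\ell\int f\,(p^*-p_g)+O(\ell)$$
uniformly over $g\in\mathcal G_n$ and $D=(1+\sqrt\ell f)/2\in\mathcal D_n$. Compare $\hat g$ with some $\bar g\in\mathcal G_n$ satisfying $\|p_{\bar g}-p^*\|_2\le n^{-1/2}$. This gives
$$\max_{f\in\mathcal F_n}\int f\,(p^*-p_{\hat g})\le C_*\sqrt\ell,\tag{6}$$
where $C_*$ does not depend on $A$.

**Step 3: conclusion.** Fix $A>\max(C_*,2)$. Then (5) and (6) force $\|\hat g-g^*\|_\infty<t_n$.

By (6), the projection of $p^*-p_{\hat g}$ onto the span of $\mathcal E_n$ has squared norm $O(r_n^{-d}\ell)$. By Taylor's formula, the orthogonal remainder has squared norm $O(r_n^{2k})$. Both are $O(\ell^{2k/(2k+d)})$, and Remark 1 gives the bound on the JS divergence. $\square$

**Proof of Theorem 3.** The alternatives will preserve a smoothed version of $\phi$ exactly.

**Step 1: smoothing.** Extend $\phi$ to a compactly supported element of $W^{k,\infty}(\mathbb R^d)$. Take an even $\chi\in C_c^\infty(\mathbb R^d;[0,1])$ equal to one on the unit ball. Define $\phi_j$ by multiplying the Fourier transform of $\phi$ by $\chi(2^{-j}\cdot)$. Then $\phi_j\to\phi$ uniformly, $\|\phi_j\|_{C^k}\le C$ and $|\phi_j|_{k+1}\le C2^j$. Put $a_j=2^{2jk}\|\phi-\phi_j\|_2^2$. Plancherel's theorem gives
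$$\sum_{j\ge1}a_j\lesssim\int|\hat\phi(\xi)|^2\sum_{j:\,2^j\le|\xi|}2^{2jk}\,d\xi\lesssim\|\phi\|_{W^{k,2}}^2<\infty.\tag{7}$$

**Step 2: the alternatives.** Let $j$ be large, $\varepsilon=2^{-j}$ and $h=1/\lceil\varepsilon^{-1/(k+1)}\rceil$. Divide $\mathsf Y$ into $N=h^{-d}$ cubes $Q_i$ of side $h$. Fix a nonzero divergence-free field $w\in C_c^\infty(\Omega;\mathbb R^d)$. Let $g_i$ be the time-one map of
$$v_i=c\,\varepsilon\,w\big((\cdot-z_{Q_i})/h\big)\big/\phi_j .$$
We have $\|v_i\|_{C^{k+1}}\le Cc$. Differentiating the flow equation and applying Gronwall's inequality gives $\|g_i-\mathrm{id}\|_{C^{k+1}}\le Cc$. Moreover, $g_i-\mathrm{id}=v_i+O(c\|v_i\|_\infty)$.

Fix $c$ small. Then $g_i\in\mathcal G(H,\Lambda)$ and $\|g_i-\mathrm{id}\|_\infty\gtrsim\varepsilon$. Since $g_i=\mathrm{id}$ outside $Q_i$, the maps $\mathrm{id},g_1,\dots,g_N$ are at mutual distance $\gtrsim\varepsilon$.

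As $\operatorname{div}(\phi_jv_i)=0$, the flow preserves $\phi_j$. Hence
$$p_{g_i}-\phi=(\phi-\phi_j)^{g_i^{-1}}-(\phi-\phi_j).$$
This function vanishes outside $Q_i$, and $g_i(Q_i)=Q_i$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, we get
$$\frac1N\sum_i\mathrm{KL}(p_{g_i},\phi)\lesssim\frac1N\sum_i\int_{Q_i}(\phi-\phi_j)^2\lesssim\varepsilon^\nu a_j .$$

**Step 3: Fano's inequality.** We use Theorem 2.5 of Tsybakov [2009]. It states that if $N+1\ge3$ parameters are $2s$-separated and their laws satisfy $N^{-1}\sum_i\mathrm{KL}(P_i,P_0)\le(\log N)/10$, then the minimax risk is at least an absolute constant times $s$. Here $\log N\asymp j$. So, for some $c_1>0$,
$$\mathcal R_n\gtrsim2^{-j}\qquad\text{whenever}\qquad n\,2^{-j\nu}a_j\le c_1j .$$
The sequence $a_j$ is bounded, which gives the first claim. By (7), $a_j\le1/(j\log j)$ for infinitely many $j$. For these $j$, let $n$ be the integer part of $c_12^{j\nu}j^2\log j$. This gives the second claim. $\square$

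## Appendix A: Technical results

### A.1. Proof of Proposition 1

We make the derivatives of order $k$ of $F$ travel many times around a closed loop. Each turn increases a weighted average of one derivative of order $k+1$ of any field with divergence $F$. Constants in this subsection depend only on $k$ and $d$.

**Step 1: directions.** For $0\le r\le k+1$, put $\xi_r=e_1+re_2$ and $c_r=(-1)^r\binom{k+1}r$. A finite difference of order $k+1$ annihilates polynomials of degree at most $k$, so
$$\sum_{r=0}^{k+1}c_r\xi_r^\alpha=0\qquad\text{for }|\alpha|=k.\tag{8}$$
For $r\ge1$, the vector $\tau_r=e_1-e_2/r$ is orthogonal to $\xi_r$. For a field $v$ with $|v|_{k+1}\le1$, put
$$G=\partial_{\tau_1}\cdots\partial_{\tau_{k+1}}v_1,\qquad\text{so that}\qquad|G|\le2^{k+1}.$$
For each $r\ge1$, $G$ is the derivative along $\tau_r$ of a $C$-Lipschitz function. Also, $G-\partial_1^k\operatorname{div}v$ is a sum of derivatives of $C$-Lipschitz functions along $e_2,\dots,e_d$, because the term $\partial_1^{k+1}v_1$ cancels. These directions are orthogonal to $\xi_0$.

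Let $\omega\in C_c^\infty(\Omega)$, let $\vartheta$ be smooth and periodic with mean zero, and let $\tau\perp\xi\ne0$. Then
$$\sup_{\operatorname{Lip}(q)\le1}\Big|\int\partial_\tau q\;\omega\;\vartheta(N\xi\cdot x)\,dx\Big|\to0\qquad\text{as }N\to\infty.\tag{9}$$
Indeed, we may assume $q(0)=0$. Integration by parts along $\tau$ turns the integral into $-\int q\,\partial_\tau\omega\,\vartheta(N\xi\cdot x)\,dx$. A second integration by parts, along $\xi$, gains a factor $1/N$.

**Step 2: nested oscillations.** Fix smooth $1$-periodic functions $\theta,\Theta,w$ as follows. The function $\theta$ has mean zero and equals one on $[0,1/3]$, and $\Theta^{(k)}=\theta$. The function $w\ge0$ has mean one and is supported in $(0,1/3)+\mathbb Z$.

Take a probability density $\omega_0\in C_c^\infty(\Omega)$, and $b_1\in C_c^\infty(\Omega;[0,1])$ equal to one near $\operatorname{supp}\omega_0$. Let $R$ be a large integer. For $l=1,\dots,R(k+2)$, put $r(l)=(l-1)\bmod(k+2)$ and
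$$t_l(x)=N_l\,\xi_{r(l)}\cdot x,\qquad F_l=c_{r(l)}N_l^{-k}\,b_l\,\Theta(t_l),\qquad\omega_l=\omega_{l-1}\,w(t_l),\qquad\sigma_l=\omega_l-\omega_{l-1}.$$
The set $\{b_l=1,\ \theta(t_l)=1\}$ is a neighbourhood of $\operatorname{supp}\omega_l$. Choose $b_{l+1}\in C_c^\infty(\Omega;[0,1])$ supported in this set and equal to one near $\operatorname{supp}\omega_l$.

As $N_l\to\infty$ with the earlier choices fixed, the following hold.

(a) $\|F_l\|_{C^{k-1}}\to0$, and $\partial^\alpha F_l-c_{r(l)}\xi_{r(l)}^\alpha b_l\theta(t_l)\to0$ uniformly for $|\alpha|=k$.

(b) Both $\sigma_l$ and $\partial_1^kF_l$ tend weakly to zero. Hence $\int\sigma_l$, $\int\sigma_l\,\partial_1^kF_{l'}$ and $\int\sigma_{l'}\,\partial_1^kF_l$ tend to zero for $l'<l$.

(c) If $r(l)=0$, then $\int\sigma_l\,\partial_1^kF_l\to\int\omega_{l-1}$, because $\theta\,(w-1)$ has mean one.

(d) By (9), uniformly in $v$, we have $\int\sigma_lG\to0$ if $r(l)\ne0$, and $\int\sigma_l\,(G-\partial_1^k\operatorname{div}v)\to0$ if $r(l)=0$.

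Choose $N_1,N_2,\dots$ successively so that the absolute values of these finitely many errors sum to at most $1/2$. In particular, $1/2\le\int\omega_l\le3/2$ for all $l$.

**Step 3: conclusion.** Define
$$F=\sum_lF_l,\qquad\zeta=(-\partial_1)^k\sum_{l:\,r(l)=0}\sigma_l .$$
By (b) and (c), $\int F\zeta\ge(R-1)/2$. By (d),
$$\Big|\int\zeta\operatorname{div}v\Big|\le\Big|\sum_l\int\sigma_lG\Big|+\frac12=\Big|\int\big(\omega_{R(k+2)}-\omega_0\big)G\Big|+\frac12\le C.$$

If $b_{l+1}(x)\ne0$, then $b_l(x)=\theta(t_l(x))=1$. So, at each point, the sequence $b_l\theta(t_l)$ consists of ones, then at most one other bounded value, then zeros. Complete cycles cancel by (8), and (a) gives $\|F\|_{C^k}\le C$.

The constants do not depend on $R$. Dividing $F$ and $\zeta$ by them and taking $R$ large completes the proof. $\square$

### A.2. Proof of Proposition 2

We place rescaled copies of $F$ at a sequence of scales, throughout the cube. Fine copies must also occur inside coarse ones, so their derivatives of order $k$ could accumulate. To prevent this, we occasionally use Lemma 2 to create small cubes on which these derivatives vanish. New copies are placed only on such cubes.

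**Step 1: construction.** Let $c_0\in(0,1]$ be the constant of Lemma 2, and let $M_j$ be the least odd integer with $M_j\ge(\log j)^{2/c_0}$. Put $J_i=\lceil(3/2)^i\rceil$. We start at $j_0=J_{i_0}$, where $i_0$ is large. Define $\rho_{j_0-1}=1$ and $\rho_j=\rho_{j-1}/M_j^2$. Then
$$\log(1/\rho_j)\sim(4/c_0)\,j\log\log j.\tag{10}$$
A *$j$-cell* is a cube of the regular partition of $\mathsf Y$ with side $\rho_j$.

Take pairs $(F_j,\zeta_j)$ from Proposition 1 with $K=K_j$, where $K_j\to\infty$ so slowly that
$$\|F_j\|_{C^{k+1}}\le\log j,\qquad\|\zeta_j\|_\infty\le\log j\qquad\text{for }j\ge j_0 .$$
Fix a small $\delta>0$ and a dense sequence $(y_i)$ in $\mathsf Y$. Starting from $u_{j_0-1}=1$, we define smooth functions $u_j$ and sets $W_j$. Each $W_j$ is a union of $j$-cells on which the derivatives of order $k$ of $u_j$ vanish.

If $j=J_i$, we perform a *reset step*. Divide $\mathsf Y$ into cubes of side $M_j\rho_j$, and obtain $u_j$ by applying Lemma 2 to $u_{j-1}$ on each of them. The central $j$-cells of these cubes are called *cores*, and $W_j$ is their union.

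If $J_i<j<J_{i+1}$, we select a family $\mathcal B_j$ of $j$-cells contained in $W_{j-1}$ and put
$$u_j=u_{j-1}+\Delta_j,\qquad\Delta_j=\delta\rho_j^k\sum_{B\in\mathcal B_j}F_j\big((\cdot-z_B)/\rho_j\big).$$
The set $W_j$ consists of the remaining $j$-cells of $W_{j-1}$. The family is selected in one of two ways.

- If $j=J_i+1$ (a *marker step*), $\mathcal B_j$ is a single cell in a core nearest to $y_i$.
- Otherwise (a *regular step*), $\mathcal B_j$ is a maximal family whose centres are at mutual sup-norm distance at least $s_j=\rho_j(j\log j)^{1/d}$.

**Step 2: regularity.** A marker or regular step gives $|u_j|_k\le\max(|u_{j-1}|_k,\delta)$. The reset step $J_i$ multiplies this seminorm by at most $1+Ci^{-2}$. Hence $|u_j|_k\le2\delta$ for all $j$, provided that $i_0$ is large.

At every step,
$$\|u_j-u_{j-1}\|_\infty\le C\delta(\rho_{j-1}/M_j)^k,\qquad|u_j|_{k+1}\le|u_{j-1}|_{k+1}+C\log j/\rho_j,$$
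with $C=C(k,d)$. So $u_j$ converges uniformly to a function $u$, and
$$\|u-u_j\|_\infty\le C\rho_j^k/M_j,\qquad|u_j|_{k+1}\le C\log j/\rho_j.\tag{11}$$
By interpolation, $\|u_j-1\|_{C^k}\le C\delta$, and hence $\|u-1\|_{\mathcal H^k}\le C\delta$. For small $\delta$, the density $\phi=u/\int u$ is positive and lies in the prescribed neighbourhood.

**Step 3: counting cells.** A step $j\in(J_i,J_{i+1})$ removes at most a fraction $(\rho_j/\rho_{J_i}+\rho_j/s_j)^d$ of any core. The sum of these fractions is $O(M_{J_i}^{-2d}+1/\log J_i)$, which is below $1/2$ if $i_0$ is large. Thus $W_{j-1}$ occupies at least a fraction $M_j^{-d}/2$ of each cube used at the reset step $J_i$.

Let $\mathcal Q_j$ be the regular partition of $\mathsf Y$ with side $h_j=1/\lceil\rho_{j+1}^{-1/(k+1)}\rceil$. By (10), $h_j\ge\rho_j^{1/2+o(1)}$. The cubes of the reset step $J_i$ have side at most $\rho_j^{2/3+o(1)}$, and $s_j=\rho_j^{1+o(1)}$. Both lengths are therefore $o(h_j)$.

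Let $j$ be large and regular, and let $Q\in\mathcal Q_j$. The part of $W_{j-1}$ in the concentric cube of side $h_j/2$ has volume $\gtrsim M_j^{-d}h_j^d$. By maximality of $\mathcal B_j$, it is covered by cubes of side $3s_j$ concentric with selected cells that lie in $Q$. So the total volume $\mu_Q$ of the cells of $\mathcal B_j$ contained in $Q$ satisfies
$$\mu_Q\gtrsim\frac{h_j^d}{M_j^d\,j\log j}.\tag{12}$$

**Step 4: detecting a displaced cell.** We prove the following claim, in which $\langle\cdot\rangle_B$ is formed with $\zeta_j$.

*Fix $H',\Lambda',C'$. Let $j$ be a sufficiently large marker or regular step, let $B\in\mathcal B_j$, and let $U,V\in\mathcal G(H',\Lambda')$. Suppose that $|U-\mathrm{id}|\le C'\rho_{j+1}$ on $B$, and that $V(B)$ meets no cell of $\mathcal B_j$. Then*
$$\langle\phi^U-\phi^V\rangle_B\ge1.\tag{13}$$

Put $q=u-\Delta_j=u_{j-1}+(u-u_j)$. Let $\pi$ be the Taylor polynomial of degree $k$ of $u_{j-1}$ at $U(z_B)$. Its coefficients are bounded, and by (11),
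$$\sup_{U(B)}|q-\pi|\lesssim\frac{\rho_j^{k+1}\log j}{\rho_{j-1}}+\frac{\rho_j^k}{M_j}\lesssim\frac{\rho_j^k}{M_j}.$$
Since $\|\zeta_j\|_\infty\le\log j\le M_j$, Lemma 1 gives $|\langle q^U\rangle_B|\le C$. In the same way, $|\langle q^V\rangle_B|\le C$.

On $B$ we have $\Delta_j^V=0$. The function $\Delta_j$ is $C\rho_j^{k-1}$-Lipschitz, so on $B$ we also have
$$\Delta_j^U=|\det\nabla U(z_B)|\,\Delta_j+O\big(\rho_j^{k-1}\rho_{j+1}+\rho_j^{k+1}\big).$$
It follows that $\langle u^U-u^V\rangle_B\ge(\Lambda')^{-d}\delta K_j-C$. This tends to infinity, which proves (13).

Rigidity now follows. If $V\in\mathcal G_\infty$ is not the identity, there is an open ball $O\subset\mathsf Y$ with $V(O)\cap O=\emptyset$. This ball contains the selected cell of infinitely many marker steps. Applying (13) with $U=\mathrm{id}$ gives $\phi^V\ne\phi$.

**Step 5: the test functions.** Let $j$ be large and regular, and let $Q\in\mathcal Q_j$. Group the elements of $\mathcal G(H,\Lambda)$ by their derivatives of order at most $k$ at $z_Q$, rounded to multiples of $\rho_{j+1}$. Let $\mathcal N_Q$ contain one element of each group. Then $|\mathcal N_Q|\le\rho_j^{-C}$. Since $h_j^{k+1}\le\rho_{j+1}$, every element of $\mathcal G(H,\Lambda)$ is within $C\rho_{j+1}$ of some $\gamma\in\mathcal N_Q$ on $Q$. Define
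$$f_{Q,\gamma}=\frac{1}{\sqrt{\Lambda^d\mu_Q}\,\log j}\sum_{B\in\mathcal B_j,\ B\subset Q}\zeta_j\Big(\frac{\gamma^{-1}(\cdot)-z_B}{\rho_j}\Big).$$
Then $\|f_{Q,\gamma}\|_2\le1$ and $\|f_{Q,\gamma}\|_\infty\le\mu_Q^{-1/2}$.

Let $g,g'\in\mathcal G(H,\Lambda)$ and $0<\varepsilon=\|g-g'\|_\infty\le\varepsilon_0$, where $\varepsilon_0$ is a small constant. Any three consecutive steps include a regular one. So there is a regular $j$ with $\rho_{j-1}\le\varepsilon<\rho_{j-4}$, and therefore
$$M_j^2\rho_j\le\varepsilon\le M_j^8\rho_j=o(s_j).\tag{14}$$

Let $Q\in\mathcal Q_j$ contain a point where $|g-g'|=\varepsilon$. The interpolation inequality
$$|v|_1\lesssim\|v\|_\infty^{k/(k+1)}\|v\|_{\mathcal H^{k+1}}^{1/(k+1)}$$
and the relation $h_j=o(\varepsilon^{1/(k+1)})$ show that $|g-g'|\ge\varepsilon/2$ on $Q$.

Choose $\gamma\in\mathcal N_Q$ close to $g'$, and put $U=(g')^{-1}\circ\gamma$ and $V=g^{-1}\circ\gamma$. On $Q$,
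$$|U-\mathrm{id}|\le C\rho_{j+1},\qquad\varepsilon/(3\Lambda)\le|V-\mathrm{id}|\le2\Lambda\varepsilon .$$
By (14), $V$ moves each selected cell $B\subset Q$ off itself, but not far enough to meet another selected cell. So (13) applies to all these cells. The substitution $x=\gamma(y)$ gives
$$\int f_{Q,\gamma}\,(p_{g'}-p_g)=\frac{\rho_j^{k+d}}{\sqrt{\Lambda^d\mu_Q}\,\log j}\sum_{B\in\mathcal B_j,\ B\subset Q}\langle\phi^U-\phi^V\rangle_B\ge\frac{\sqrt{\mu_Q}\,\rho_j^k}{\Lambda^{d/2}\log j}.\tag{15}$$

It remains to treat pairs with $\|g-g'\|_\infty\ge\varepsilon_0$. By rigidity and compactness, $\|p_{g'}-p_g\|_2\ge c>0$ for these pairs. The normalized differences $(p_{g'}-p_g)/\|p_{g'}-p_g\|_2$ form a uniformly bounded compact subset of $L_2$. Let $\mathcal F_0$ be a finite $1/2$-net of this set. Then $\max_{f\in\mathcal F_0}\int f\,(p_{g'}-p_g)\ge c/2$ for all such pairs.

**Step 6: conclusion.** Let $\mathcal F(t)$ consist of $\mathcal F_0$ and all the functions $f_{Q,\gamma}$ for regular $j$ with $\rho_{j-1}\le\varepsilon_0$ and $\rho_{j-4}>t$. For these $j$ and small $t$, we have
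$$j\le\log(1/t),\qquad\rho_{j+1}\ge t\,(\log\log(1/t))^{-C},\qquad C=C(k,d).$$
Hence $|\mathcal F(t)|\le t^{-C}$. By (12) and the identity $\nu=2k+d/(k+1)$, for a suitable $b=b(k,d)$ and all small $t$,
$$\frac{\mu_Q\,\rho_j^{2k}}{\Lambda^d\log^2j}\ge\frac{t^{\nu}}{\log(1/t)\,(\log\log(1/t))^b}=\psi^2(t).$$
In particular, $\mu_Q^{-1/2}\le1/\psi(t)$. For small $t$, the elements of $\mathcal F_0$ are also bounded by $1/\psi(t)$, and $c/2\ge\psi(t)$. Together with (15), this proves (5). $\square$

### A.3. Auxiliary results

**Lemma 1.** *Let $\beta=k\ge1$, let $\zeta\in C_c^\infty(\Omega)$ satisfy (4), and let $B\subset\mathsf Y$ be a cube of side $\rho$. Let $U\in\mathcal G(H,\Lambda)$, and let $\pi$ be a polynomial of degree at most $k$ with coefficients bounded by $C_0$. Then, for every continuous $q$,*
$$|\langle q^U\rangle_B|\le C+C\|\zeta\|_\infty\Big(\rho+\rho^{-k}\sup_{U(B)}|q-\pi|\Big),$$
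*where $C$ depends only on $H,\Lambda,C_0,k,d$.*

**Proof.** The contribution of $q-\pi$ is bounded directly, so we may take $q=\pi$. Write $U=P+E$, where $P$ is the Taylor polynomial of degree $k$ at $z_B$. On $B$,
$$|E|\lesssim\rho^{k+1},\qquad|\nabla E|\lesssim\rho^k,\qquad|E|_{k+1}\lesssim1 .$$
Expand the determinant to first order in $\nabla E$. The higher-order terms are $O(\rho^{2k})$, and $2k\ge k+1$. Freezing the coefficients of the linear term at $z_B$ costs another $O(\rho^{k+1})$. With the constant matrix $A=\pi(U(z_B))\operatorname{adj}\nabla U(z_B)$, we obtain
$$\pi(U)\det\nabla U=\pi(P)\det\nabla P+\operatorname{div}(AE)+O(\rho^{k+1}).$$
The first term on the right is a polynomial of bounded degree with bounded coefficients. It is the divergence of $e_1$ times its primitive in the first variable. The sign of $\det\nabla U$ is constant, so $\pi^U=\operatorname{div}v+O(\rho^{k+1})$ on $B$, with $|v|_{k+1}\lesssim1$. Applying (4) to the field $x\mapsto\rho^{-k-1}v(z_B+\rho x)$ completes the proof. $\square$

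**Lemma 2.** *There are $c_0\in(0,1]$ and $C$, depending only on $k$ and $d$, with the following property. Let $M\ge8\sqrt d$, and let $u$ be smooth on a cube $Q$ of side $M\rho$. Then there is a smooth function $\tilde u$ on $Q$ that equals $u$ near $\partial Q$, is a polynomial of degree less than $k$ on the concentric cube of side $\rho$, and satisfies*
$$|\tilde u|_k\le(1+CM^{-c_0})|u|_k,\qquad\|\tilde u-u\|_\infty\le C(M\rho)^k|u|_k,\qquad|\tilde u|_{k+1}\le|u|_{k+1}+C|u|_k/\rho .$$

**Proof.** If $|u|_k=0$, take $\tilde u=u$. Otherwise, by scaling, assume that $z_Q=0$, $\rho=1$ and $|u|_k=1$.

Fix a smooth function $\lambda\ge0$ that vanishes for $|x|\le\sqrt d$ and equals $\log|x|$ for $|x|\ge2\sqrt d$. Fix $\chi\in C_c^\infty(\Omega;[0,1])$ equal to one for $|x|\le1/4$. Put
$$\eta(x)=e^{-c_0\lambda(x)}\chi(x/M).$$
For $1\le|\alpha|\le k+1$,
$$|x|^{|\alpha|}\,|\partial^\alpha\eta(x)|\le Cc_0\,\eta(x)+CM^{-c_0},\tag{16}$$
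where $C$ does not depend on $c_0\in(0,1]$. The first term arises when all derivatives fall on the exponential. All other terms are supported in $M/4\le|x|\le\sqrt dM$, where the exponential is at most $4M^{-c_0}$.

Let $\pi$ be the Taylor polynomial of $u$ of degree $k-1$ at the origin, and put $\tilde u=u-\eta\,(u-\pi)$. Then $\tilde u=\pi$ on $\bar\Omega$, and $\tilde u=u$ near $\partial Q$. For $|\alpha|\le k$ we have $|\partial^\alpha(u-\pi)|\le C|x|^{k-|\alpha|}$, which gives the bound on $\|\tilde u-u\|_\infty$.

For $|\alpha|=k$, the Leibniz rule and (16) give
$$|\partial^\alpha\tilde u|\le(1-\eta)+C_1c_0\,\eta+CM^{-c_0},$$
with $C_1=C_1(k,d)$. The choice $c_0=\min(1,1/C_1)$ proves the bound on $|\tilde u|_k$.

For $|\alpha|=k+1$, the same rule gives
$$|\partial^\alpha\tilde u|\le|u|_{k+1}+C\sum_{1\le|\alpha'|\le k+1}|x|^{|\alpha'|-1}|\partial^{\alpha'}\eta| .$$
The sum is bounded by (16), because the derivatives of $\eta$ vanish for $|x|\le1$. $\square$
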